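\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}\newcommand{\vq}{\mathbf{q}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}

\title{The Complexity of Nearly Critical Points of Partial AUC\\ and Sum of Ranked Range Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

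\begin{document}
\maketitle

\begin{abstract}
The partial AUC evaluates a classifier over a range $[\alpha,\beta]$ of false positive rates. Yao, Lin and Yang wrote its surrogate loss as a non-smooth difference-of-convex (DC) function and found a nearly $\epsilon$-critical point in a number of iterations polynomial in $1/\epsilon$. We ask whether the cost can be made polynomial in $\log(1/\epsilon)$, at least for a linear model with the logistic loss. For $\alpha=0$ it can. For every fixed range with $\alpha>0$, we prove that the problem is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, so no such algorithm exists unless all of CLS is solvable in polynomial time. The special case of the sum of ranked range loss has a second threshold, at $\beta=2\alpha$. If $\beta\le2\alpha$, one linear program yields a nearly critical point. If $\beta>2\alpha$ and $0<\alpha<1/3$, the problem is CLS-complete. Both hardness results rest on a proof that critical points of explicitly given polyhedral DC programs are CLS-hard to compute.
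\end{abstract}

\section{Introduction}
The area under the ROC curve (AUC) averages the true positive rate of a classifier over all false positive rates (FPRs). Often only the FPRs in some interval $[\alpha,\beta]$ matter, and the partial AUC (pAUC) restricts the average to that interval. On a training set, this means comparing the positive examples only with those negative examples whose scores fall in a given range of ranks.

\citet{yao2022} gave a scalable method for an arbitrary range. They wrote the surrogate loss as a difference of two non-smooth functions and smoothed each by its Moreau envelope. Their method reaches a \emph{nearly $\epsilon$-critical point} in $\tilde O(\epsilon^{-6})$ iterations. This is a weak target, as it only asks that the two components have almost equal subgradients at two nearby points.

How far can the dependence on $\epsilon$ be improved? For general non-convex models, black-box lower bounds lead one to expect a power of $1/\epsilon$. Those bounds do not apply to a linear model with the logistic loss, which is the setting in which \citet{yao2022} compare convergence speeds. There the objective is explicit, every individual loss is convex, and the proximal subproblems can be solved to high accuracy in polynomial time. One may therefore hope for a running time polynomial in $\log(1/\epsilon)$.

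In this paper we settle the question for every range. \emph{For a linear model with the logistic loss, finding a nearly $\epsilon$-critical point of the pAUC loss takes polynomial time when $\alpha=0$, and is CLS-complete for every fixed range with $\alpha>0$.} Discarding any fixed fraction of the top-ranked negatives thus makes the problem as hard as finding a KKT point of an arbitrary smooth function given by a circuit. The class CLS contains intractable problems under standard cryptographic assumptions, such as the sub-exponential hardness of learning with errors \citep{jawale2021}.

The method of \citet{yao2022} also covers the sum of ranked range (SoRR) loss of \citet{hu2020}. This loss sorts the $N$ individual losses and adds those of ranks $\alpha N+1$ to $\beta N$. Here the answer is different, as Table~\ref{tab} shows. If $\beta\le2\alpha$, then either the all-zero model is exactly critical or a linear program finds a direction along which the loss vanishes. On such ranges the criticality guarantee can be met without any training. We prove that the factor $2$ is sharp whenever $0<\alpha<1/3$.

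\begin{table}[h]
\centering
\caption{Complexity of finding a nearly $\epsilon$-critical point for a linear model with the logistic loss, with $\epsilon$ written in binary.}\label{tab}
\begin{tabular}{lll}
\toprule
Range & pAUC & SoRR\\
\midrule
$\alpha=0$ & polynomial time & polynomial time\\
$\alpha<\beta\le2\alpha$ & CLS-complete & polynomial time\\
$0<2\alpha<\beta$ & CLS-complete & CLS-complete if $\alpha<1/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\citet{narasimhan2017} observed that the hinge surrogate of the pAUC is convex for $\alpha=0$ and non-convex in general. \citet{yao2022} treated the non-convex case using the smoothing of \citet{sun2023}, and \citet{hu2024} obtained $O(\epsilon^{-4})$ iterations for a related class of differences of weakly convex functions. Lower bounds are known for deterministic first-order methods on weakly convex functions \citep{li2026} and for the DC algorithm \citep{gratton2026}. They restrict either the access to the objective or the algorithm, and ours restrict neither. The zero model is known to be a trap for several losses that focus on top-ranked examples \citep{adam2022}. We are not aware of earlier work on the threshold $\beta=2\alpha$.

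For piecewise affine DC functions, \citet{tian2025} proved that \emph{testing} Clarke stationarity or local minimality is hard; see also \citet{ye2026}. They use DC criticality as the relaxation that can be tested efficiently. We show that \emph{finding} a point that satisfies even this relaxation is hard.

The class CLS was introduced by \citet{dp2011}, and \citet{fghs2022} proved that it equals $\mathrm{PPAD}\cap\mathrm{PLS}$. Computing a KKT point over a box is CLS-complete for polynomials of degree five \citep{br2021}, for quadratics \citep{fghs2024}, and for quadratics without squared terms \citep{apy2026}.

The closest work is \citet{fghs2024}, whose theorem is our starting point. They also prove hardness for piecewise linear functions given by deep circuits, using a generalized gradient defined through the circuit. We need a plain sum of convex losses, and we must control all of its DC critical points. We borrow their idea that optimality conditions can pass a derivative backwards along a chain of gates with decreasing weights. Our chain computes the tent-map series for $z^2$ used by \citet{yarotsky2017}. Related foldings underlie the polyhedral approximations of \citet{bn2001} and the mixed-integer formulations of \citet{beach2022}.

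\section{Preliminary}
Let $\vx_1^+,\dots,\vx_{N_+}^+$ and $\vx_1^-,\dots,\vx_{N_-}^-$ in $\R^d$ be the positive and negative examples. A linear model $\vw$ gives them the scores $r_i=\vw^\top\vx_i^+$ and $t_j=\vw^\top\vx_j^-$. We write $t_{[j]}$ for the $j$th largest score of a negative example. Let $\psi(z)=\log(1+e^z)$, so that $\psi(t_j-r_i)$ is the logistic loss of a pair. We will use that $0<\psi'(z)\le\min\{1,e^z\}$, that $\psi'(z)\ge e^z/2$ for $z\le0$, that $\psi'$ is $\frac14$-Lipschitz, and that $\log\psi'$ is $1$-Lipschitz. Unmarked norms are Euclidean.

Fix rationals $0\le\alpha<\beta\le1$, and assume that $m=\alpha N_-$ and $n=\beta N_-$ are integers. With $\cP^l=\{\vp\in[0,1]^{N_-}:\sum_jp_j=l\}$, the pAUC loss is
\begin{equation}\label{eq:F}
F(\vw)=\sum_{i=1}^{N_+}\sum_{j=m+1}^n\psi(t_{[j]}-r_i)=f^n(\vw)-f^m(\vw),\qquad
f^l(\vw)=\sum_{i=1}^{N_+}\max_{\vp\in\cP^l}\sum_{j}p_j\psi(t_j-r_i).
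\end{equation}
Both $f^m$ and $f^n$ are convex. The SoRR loss of logistic regression is the special case $N_+=1$, $\vx_1^+=\mathbf 0$. In that case $\vx_j^-$ is the $j$th feature vector multiplied by minus its label, and we write $N=N_-$.

\begin{definition}[\citealp{yao2022}]\label{def:crit}
A point $\vw$ is \emph{critical} if $\mathbf0\in\partial f^n(\vw)-\partial f^m(\vw)$. It is \emph{nearly $\epsilon$-critical} if some $\vw'$ and $\vw''$ within distance $\epsilon$ of $\vw$ admit $\vxi\in\partial f^n(\vw')-\partial f^m(\vw'')$ with $\|\vxi\|\le\epsilon$.
\end{definition}

The search problem $\mathrm{pAUC}(\alpha,\beta)$ takes rational examples and a rational $\epsilon\in(0,1]$, all in binary, and asks for a rational nearly $\epsilon$-critical point. The problem $\mathrm{SoRR}(\alpha,\beta)$ is its special case above. We say that a search problem is in CLS if it reduces in polynomial time to a problem in that class. We use the equality $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \citep{fghs2022} and the following result.

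\begin{theorem}[\citealp{fghs2024}]\label{thm:qp}
The following problem is CLS-complete. Given a quadratic polynomial $Q$ with rational coefficients and a rational $\epsilon_0>0$ in binary, find $\vx\in[0,1]^{D_0}$ such that $\partial_iQ(\vx)\le\epsilon_0$ whenever $x_i>0$, and $\partial_iQ(\vx)\ge-\epsilon_0$ whenever $x_i<1$.
\end{theorem}

\section{Nearly Critical Points and Membership in CLS}
Definition~\ref{def:crit} involves three points. The next lemma replaces it by conditions at $\vw$ alone. Let $\Gamma\ge1$ be a rational upper bound on all $\|\vx_j^-\|$ and $\|\vx_j^--\vx_i^+\|$. All lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:weights}
Let $\vw$ be nearly $\epsilon$-critical and let $\zeta=3N_+N_-\Gamma^2\epsilon$. There are $\vp_i\in\cP^n$ and $\vq_i\in\cP^m$, $i=1,\dots,N_+$, such that, with all scores evaluated at $\vw$,
\begin{equation}\label{eq:balance}
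\Big\|\sum_{i,j}(p_{ij}-q_{ij})\,\psi'(t_j-r_i)\,(\vx_j^--\vx_i^+)\Big\|\le\zeta,
\end{equation}
\begin{equation}\label{eq:ranks}
p_{ij}=\begin{cases}1&\text{if }t_j>t_{[n]}+\zeta,\\0&\text{if }t_j<t_{[n]}-\zeta,\end{cases}
\qquad
q_{ij}=\begin{cases}1&\text{if }t_j>t_{[m+1]}+\zeta,\\0&\text{if }t_j<t_{[m+1]}-\zeta.\end{cases}
\end{equation}
\end{lemma}

The Moreau envelope smoothing of \citet{sun2023} and \citet{yao2022} gives the upper bound. Some care is needed because the domain is unbounded and $F$ need not attain its infimum.

\begin{lemma}\label{lem:member}
$\mathrm{pAUC}(\alpha,\beta)$ is in CLS for every range, and is solvable in polynomial time if $\alpha=0$.
\end{lemma}

\section{Hardness of Polyhedral DC Programs}
Both of our reductions pass through the problem
\begin{equation}\label{eq:poly}
\min_{\vv\in P}\ \sum_{k=1}^s\min\{L_k(\vv),0\},\qquad
P=\{\vv\in\R^D:\va_i^\top\vv\le1,\ i=1,\dots,I\},\quad L_k(\vv)=\vb_k^\top\vv+c_k,
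\end{equation}
with rational data. We require that $\|\vb_k\|+|c_k|\le1$ and that $P$ lies in the unit ball. The latter is equivalent to
\begin{equation}\label{eq:gauge}
\max_i\va_i^\top\vu\ge\|\vu\|\qquad\text{for all }\vu\in\R^D.
\end{equation}

\begin{definition}\label{def:sol}
For $\delta\ge0$, a point $\vv$ is a \emph{$\delta$-solution} of \eqref{eq:poly} if there are $\lambda_i\ge0$ and $\theta_k\in[0,1]$ such that
\begin{itemize}
\item[(i)] $\va_i^\top\vv\le1+\delta$ for all $i$, and $\lambda_i=0$ if $\va_i^\top\vv<1-\delta$;
\item[(ii)] $\theta_k=1$ if $L_k(\vv)<-\delta$, and $\theta_k=0$ if $L_k(\vv)>\delta$;
\item[(iii)] $\|\sum_k\theta_k\vb_k+\sum_i\lambda_i\va_i\|\le\delta$.
\end{itemize}
\end{definition}

The $0$-solutions are exactly the critical points of the DC program whose convex components are the indicator function of $P$ and $\sum_k\max\{-L_k,0\}$.

\begin{lemma}\label{lem:round}
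From an instance of \eqref{eq:poly}, one can compute in polynomial time a rational $\delta\in(0,1)$ such that any rational $\delta$-solution can be converted to a $0$-solution in polynomial time.
\end{lemma}

\begin{proposition}\label{prop:poly}
Computing a $0$-solution of \eqref{eq:poly} is CLS-hard.
\end{proposition}

\begin{remark}[Challenges in proving Proposition~\ref{prop:poly}]
If $z_k=2|z_{k-1}|-1$ for all $k$, then $z_0^2=\sum_{k=1}^K4^{-k}(2z_k+1)+4^{-K}z_K^2$. So a piecewise linear function of small size approximates the values of a quadratic very well. Critical points are harder to preserve. The obvious way to enforce the recursion puts a convex and a concave kink at $z_{k-1}=0$. A DC critical point may choose their subgradients independently, and this creates spurious solutions. The construction in Appendix~\ref{app:poly} moves the concave kink onto two slack variables. The multipliers at \emph{every} critical point then obey the same recursion as the $z_k$, up to an exponentially small error.
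\end{remark}

\section{Complexity of pAUC Optimization}
\begin{theorem}\label{thm:pauc}
For all fixed rationals $0<\alpha<\beta\le1$, $\mathrm{pAUC}(\alpha,\beta)$ is CLS-complete.
\end{theorem}

The proof is in Appendix~\ref{app:pauc}. The positive examples encode the constraints of \eqref{eq:poly}, and the negative examples encode its objective. A block of $m+1$ identical negatives fixes the score above which negatives are discarded. A negative example with score proportional to $L_k$ then contributes $\min\{L_k,0\}$ to the ranked range.

\begin{remark}[Scope of Theorem~\ref{thm:pauc}]
Divide all examples by $\Gamma$. If $\vw$ is nearly $(\epsilon/\Gamma)$-critical for the new data, then $\vw/\Gamma$ is nearly $\epsilon$-critical for the old data. So hardness holds even when every pairwise loss is $1$-Lipschitz and $\frac14$-smooth, which is within Assumption~1 of \citet{yao2022}. It also holds for every stronger solution concept. One example is proximity to a point with a small Clarke subgradient, since $\partial F\subseteq\partial f^n-\partial f^m$.
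\end{remark}

\section{Complexity of SoRR Optimization}
With a single positive example, narrow ranges become easy.

\begin{proposition}\label{prop:narrow}
Consider the SoRR loss with $n\le2m+1$. Either $\vw=\mathbf0$ is critical, or there is $\vv$ such that $\vv^\top\vx_j^-\ge0$ for at most $m$ indices $j$. A nearly $\epsilon$-critical point can be computed in polynomial time by solving one linear program.
\end{proposition}

\begin{proof}
All scores tie at $\mathbf0$, so $\partial f^l(\mathbf0)=\{\frac12\sum_jp_j\vx_j^-:\vp\in\cP^l\}$. Hence $\mathbf0$ is critical exactly when the linear system $\vp\in\cP^n$, $\vq\in\cP^m$, $\sum_j(p_j-q_j)\vx_j^-=\mathbf0$ is feasible.

If it is infeasible, a Farkas certificate gives $\vv$ whose scores $t_j=\vv^\top\vx_j^-$ satisfy $\sum_jp_jt_j<\sum_jq_jt_j$ for all $\vp\in\cP^n$ and $\vq\in\cP^m$. So the sum of the $n$ largest scores is less than the sum of the $m$ smallest. The latter sum is at most $t_{[n-m+1]}+\dots+t_{[n]}$. Therefore $t_{[1]}+\dots+t_{[n-m]}<0$. Since $n-m\le m+1$, we get $t_{[m+1]}<0$.

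Rescale $\vv$ so that $t_{[m+1]}=-1$, and let $\vw=T\vv$ with $T\ge\log(N\Gamma/\epsilon)$. Break ties in the same way for $f^m$ and $f^n$. The two resulting subgradients differ by the gradients of the losses of ranks $m+1$ to $n$. This difference has norm at most $N\Gamma e^{-T}\le\epsilon$.
\end{proof}

So if $\beta\le2\alpha$ and every linear classifier has a non-positive margin on more than $\alpha N$ examples, the zero model is critical. The next theorem shows that the problem becomes hard as soon as this argument stops applying.

\begin{theorem}\label{thm:sorr}
For all fixed rationals $0<\alpha<1/3$ and $2\alpha<\beta\le1$, $\mathrm{SoRR}(\alpha,\beta)$ is CLS-complete.
\end{theorem}

\begin{remark}[Challenges in proving Theorem~\ref{thm:sorr}]
Constraints must now be encoded by examples that can themselves be discarded. Repeating them does not help, because fewer than $1/\alpha$ distinct examples can each appear more than $\alpha N$ times. In Appendix~\ref{app:sorr} we show instead that, at a nearly critical point, these examples cannot have scores in a certain interval. Each constraint is included at a geometric sequence of scales, so any noticeable violation places one of its copies in that interval.
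\end{remark}

\section{Conclusion}
Unless all of CLS is solvable in polynomial time, the cost of finding a nearly $\epsilon$-critical point of the pAUC loss cannot be made polynomial in $\log(1/\epsilon)$ for any range with $\alpha>0$, even for linear logistic models. For the SoRR loss with $0<\alpha<1/3$, such an improvement is possible exactly when $\beta\le2\alpha$. Our results have two limitations. The hard instances use exponentially small $\epsilon$ and features of very different magnitudes, so they do not determine the best exponent of $1/\epsilon$. Also, for SoRR with $1/3\le\alpha<\beta/2$ we prove membership in CLS but leave hardness open.

\appendix
\section{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
By Danskin's theorem, the subgradients of $f^l$ are the vectors $\sum_{i,j}p_{ij}\psi'(t_j-r_i)(\vx_j^--\vx_i^+)$ in which each $\vp_i$ attains the maximum in \eqref{eq:F}. Since $\psi$ is strictly increasing, a maximizer puts weight $1$ on scores above $t_{[l+1]}$ and weight $0$ on scores below $t_{[l]}$. Here $t_{[0]}=\infty$ and $t_{[N_-+1]}=-\infty$.

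Let $\vp_i$ and $\vq_i$ be the maximizers at $\vw'$ and $\vw''$ that represent $\vxi$. Moving to $\vw$ changes each $t_j$ and each order statistic by at most $\Gamma\epsilon$, which gives \eqref{eq:ranks}. It changes each vector $\psi'(t_j-r_i)(\vx_j^--\vx_i^+)$ by at most $\Gamma^2\epsilon/4$. So the left side of \eqref{eq:balance} is at most $\epsilon+N_+(m+n)\Gamma^2\epsilon/4\le\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:member}]
Each $f^l$ is convex and $G$-Lipschitz with $G=N_+N_-\Gamma$, and can be evaluated to any number of bits in polynomial time. The ellipsoid method \citep{gls1988} therefore computes the minimum and the minimizer of $f^l+\frac\kappa2\|\cdot-\vw\|^2$ to any number of bits in polynomial time, for rational $\kappa>0$ and $\vw$.

Suppose $\alpha=0$, so that $f^m=0$. Let $\vw^*$ minimize $f^n+\frac\kappa2\|\cdot\|^2$ with $\kappa=\epsilon^2/(2N_+N_-)$. Then $\frac\kappa2\|\vw^*\|^2\le f^n(\mathbf0)\le N_+N_-$, so the subgradient $-\kappa\vw^*\in\partial f^n(\vw^*)$ has norm at most $\epsilon$. Any point within $\epsilon$ of $\vw^*$ is a solution.

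For general $\alpha$, let $f_1^l$ and $\prox_l$ be the Moreau envelope and the proximal map of $f^l$ with parameter $1$. The map $\vg=\nabla(f_1^n-f_1^m)=\prox_m-\prox_n$ is $2$-Lipschitz and bounded by $2G$. We have $\vw-\prox_l(\vw)\in\partial f^l(\prox_l(\vw))$. Hence, if $\|\vg(\vw)\|\le\epsilon/2$, every point within $\epsilon/2$ of $\prox_n(\vw)$ is nearly $\epsilon$-critical.

Let $\bar f^l$ be $f^l$ with $\psi(z)$ replaced by $[z]_+=\max\{z,0\}$. It is positively homogeneous, $\bar f^n\ge\bar f^m$, and $|f_1^l-\bar f^l|\le B:=N_+N_-+G^2$. By convexity,
\[
\vg(\vw)^\top\vw\ge\big(f_1^n(\vw)-f_1^n(\mathbf0)\big)-\big(f_1^m(2\vw)-f_1^m(\vw)\big)\ge\bar f^n(\vw)-\bar f^m(\vw)-4B\ge-4B.
\]
Let $\Phi=f_1^n-f_1^m+\frac\kappa2\|\cdot\|^2$, now with $\kappa=\epsilon^2/(64B)$. Then $\|\nabla\Phi\|^2\ge\|\vg\|^2-\epsilon^2/8$. So it suffices to find $\vw$ with $\|\nabla\Phi(\vw)\|\le\epsilon/4$.

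The map $T(\vw)=\vw-\frac13\nabla\Phi(\vw)$ is $2$-Lipschitz, sends the box $[-2G/\kappa,2G/\kappa]^d$ into itself, and can be evaluated to any number of bits in polynomial time. Finding $\vw$ with $\|T(\vw)-\vw\|\le\epsilon/12$ for such a map is in PPAD \citep{ey2010}.

Since $\Phi$ is $3$-smooth, $\Phi(T(\vw))\le\Phi(\vw)-\epsilon^2/96$ whenever $\|\nabla\Phi(\vw)\|>\epsilon/4$. Take an exponentially fine grid in the box, with a rounding of $T$ as the successor map and a rounding of $\Phi$ as the potential. On the box $\Phi$ is $4G\sqrt d$-Lipschitz, so polynomially many bits keep the total rounding error below $\epsilon^2/96$. Every grid point that its successor does not improve then has $\|\nabla\Phi\|\le\epsilon/4$. So the problem is also in PLS, and hence in CLS.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Given a $\delta$-solution $\vv$, form a linear system in unknowns $(\vv',\lambda,\theta)$ as follows. Require $\vv'\in P$, $\lambda\ge0$, $\theta\in[0,1]^s$ and $\sum_k\theta_k\vb_k+\sum_i\lambda_i\va_i=\mathbf0$. Require $\lambda_i=0$ if $\va_i^\top\vv<1-\delta$, and $\va_i^\top\vv'=1$ otherwise. Require $\theta_k=1$ and $L_k(\vv')\le0$ if $L_k(\vv)<-\delta$. Require $\theta_k=0$ and $L_k(\vv')\ge0$ if $L_k(\vv)>\delta$. For the remaining $k$, require $L_k(\vv')=0$. Any solution of this system gives a $0$-solution.

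The point $\vv$ and its multipliers violate each condition by at most $\delta$. The least possible value of the largest violation is the optimum of a linear program, whose size is bounded by a polynomial in the size of the instance, whatever $\vv$ is. By Cramer's rule this optimum is either $0$ or at least $2^{-\mathrm{poly}}$. Choose $\delta$ below that bound. Then the system is feasible, and linear programming solves it.
\end{proof}

\section{Proof of Proposition~\ref{prop:poly}}\label{app:poly}
We reduce from Theorem~\ref{thm:qp}. Using $x_ix_j=2(\frac{x_i+x_j}2)^2-\frac12x_i^2-\frac12x_j^2$, write
\[
Q(\vx)=Q_0(\vx)+\sum_h\gamma_h\,y_h(\vx)^2,
\]
where $Q_0$ is affine, $\gamma_h\ne0$, and each $y_h$ is some $x_i$ or $(x_i+x_j)/2$. Choose the least $K\ge1$ with $2^{2-K}\sum_h|\gamma_h|\le\epsilon_0$, and let $\eta=2^{-K-2}$.

\paragraph{Construction.} Keep the constraint $\vx\in[0,1]^{D_0}$ and the cost $Q_0(\vx)$. Replace each term $\gamma\,y(\vx)^2$ by its own chain of $K$ levels. Put $z_0=y(\vx)\in[0,1]$. Level $k$ has a variable $z_k$ and slack variables $\sigma_k^+,\sigma_k^-$. \emph{If $\gamma>0$, the two slack variables are one and the same variable.} With $g_k^\pm=\sign(\gamma)(\pm2z_{k-1}-1-z_k)$, the constraints of level $k$ are
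\[
|z_k|\le4^k,\qquad \sigma_k^\pm\ge g_k^\pm,\qquad\sigma_k^\pm\ge\eta g_k^\pm,\qquad\sigma_k^\pm\le2\cdot4^k,
\]
and its cost is
\[
2\gamma4^{-k}z_k+|\gamma|4^{1-k}\big(\min\{\sigma_k^+,\sigma_k^-\}+\eta(\sigma_k^++\sigma_k^-)\big).
\]

This problem can be put in the form \eqref{eq:poly}. Write $\min\{\sigma^+,\sigma^-\}=\sigma^-+\min\{\sigma^+-\sigma^-,0\}$. The feasible set is a polytope, so after subtracting a large constant the affine part $L$ of the cost is negative on it and equals $\min\{L,0\}$. The point with $x_i=\frac12$, $z_k=0$ and $\sigma_k^\pm=4^k$ for $k\ge1$ satisfies all constraints strictly. Translate it to the origin and rescale the variables, the constraints and the cost. These operations preserve critical points, so we work in the original variables.

\paragraph{Multipliers of one level.} Fix a critical point with its multipliers, and fix a chain and a level $k$. Call the side $+$ \emph{wrong} if $z_{k-1}<0$, and the side $-$ \emph{wrong} if $z_{k-1}>0$. Any other side is \emph{right}. On a right side,
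\[
g_k^\pm=-\sign(\gamma)\Delta_k,\qquad\text{where }\Delta_k=z_k+1-2|z_{k-1}|.
\]
Let $|\gamma|4^{1-k}\mu^\pm$ and $|\gamma|4^{1-k}\nu^\pm$ be the multipliers of $\sigma_k^\pm\ge g_k^\pm$ and $\sigma_k^\pm\ge\eta g_k^\pm$. In the linearized cost every slack variable has a positive coefficient. So it equals the largest of its lower bounds, which is less than $2\cdot4^k$. Stationarity in the slack variables gives
\begin{equation}\label{eq:slack}
\mu^++\nu^++\mu^-+\nu^-=1+2\eta,\qquad \mu^\pm+\nu^\pm\le\eta\ \text{ on a wrong side}.
\end{equation}
For the second claim, note that $g\mapsto\max\{g,\eta g\}$ is strictly increasing. If $\gamma>0$, the wrong side has the strictly smaller $g_k^\pm$, so its constraints are inactive. If $\gamma<0$, it has the strictly larger slack variable, whose coefficient is then $|\gamma|4^{1-k}\eta$.

Put $\lambda^\pm=\mu^\pm+\eta\nu^\pm$, $\rho_k=\lambda^++\lambda^-$ and $\pi_k=\lambda^+-\lambda^-$. We have $\nu^\pm=0$ if $g_k^\pm>0$, and $\mu^\pm=0$ if $g_k^\pm<0$. Hence \eqref{eq:slack} implies
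\begin{align}
&\rho_k\ge1\ \text{ if }\gamma\Delta_k<0,\qquad \rho_k\le3\eta\ \text{ if }\gamma\Delta_k>0,\label{eq:rho}\\
&|\pi_k|\le\rho_k,\qquad|\pi_k-\sign(z_{k-1})\rho_k|\le2\eta\ \text{ if }z_{k-1}\ne0.\label{eq:pi}
\end{align}
These constraints contribute $-\gamma4^{1-k}\rho_k$ to the stationarity equation of $z_k$, and $2\gamma4^{1-k}\pi_k$ to that of $z_{k-1}$. With $\pi_{K+1}=0$, stationarity in $z_k$ therefore reads
\begin{equation}\label{eq:zk}
\gamma4^{1-k}\Big(\frac{1+\pi_{k+1}}2-\rho_k\Big)+\omega_k=0,
\end{equation}
where $\omega_k>0$ only if $z_k=4^k$, and $\omega_k<0$ only if $z_k=-4^k$. Since $|z_{k-1}|\le4^{k-1}$, a non-zero $\omega_k$ has the same sign as $\Delta_k$.

\paragraph{The chain is evaluated exactly.} We show for $k=K,\dots,1$ that
\begin{equation}\label{eq:ind}
\Delta_k=0,\qquad\rho_k=\frac{1+\pi_{k+1}}2,\qquad|\pi_k|\le1-2^{k-1-K}.
\end{equation}
We know that $|\pi_{k+1}|\le1-2^{k-K}$, by definition if $k=K$ and by induction otherwise. So $(1+\pi_{k+1})/2$ lies in $[2^{k-1-K},1-2^{k-1-K}]\subset(3\eta,1)$. If $\Delta_k\ne0$, then by \eqref{eq:rho} the first term of \eqref{eq:zk} is non-zero and has the sign of $\Delta_k$. The second term is zero or has that same sign, a contradiction. Thus $\Delta_k=0$ and $\omega_k=0$. Now \eqref{eq:zk} and $|\pi_k|\le\rho_k$ give \eqref{eq:ind}.

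\paragraph{The multipliers give the derivative.} By \eqref{eq:ind}, all $z_k$ lie in $[-1,1]$, and $\rho_k-|z_{k-1}|=(\pi_{k+1}-z_k)/2$. Apply the first part of \eqref{eq:pi} if $z_{k-1}=0$ and the second part otherwise. This gives
\[
|\pi_k-z_{k-1}|\le\tfrac12|\pi_{k+1}-z_k|+2\eta .
\]
Since $|\pi_{K+1}-z_K|\le1$, we obtain $|\pi_1-z_0|\le2^{-K}+4\eta=2^{1-K}$.

Let $\pi_{h,1}$ denote $\pi_1$ in the $h$th chain. Stationarity in $\vx$ says that the vector $\nabla Q_0+\sum_h2\gamma_h\pi_{h,1}\nabla y_h$ has a non-positive $i$th coordinate if $x_i>0$, and a non-negative one if $x_i<1$. Each of its coordinates differs from that of $\nabla Q(\vx)$ by at most $2^{2-K}\sum_h|\gamma_h|\le\epsilon_0$. So $\vx$ solves the problem of Theorem~\ref{thm:qp}. \qed

\section{Proof of Theorem~\ref{thm:pauc}}\label{app:pauc}
Membership is Lemma~\ref{lem:member}. For hardness, take an instance of \eqref{eq:poly} and the number $\delta$ from Lemma~\ref{lem:round}. By Proposition~\ref{prop:poly}, it suffices to produce a $\delta$-solution.

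\paragraph{Construction.} Let $\vw=(y,\vu)\in\R\times\R^D$. We specify each example by its score, which is a linear function of $\vw$. Choose $N_-=O(s)$ such that $m$ and $n$ are integers, $m\ge s$ and $n\ge m+s+2$.
\begin{center}
\begin{tabular}{llll}
\toprule
Class & Name & Number & Score\\
\midrule
positive & walls & $I$ & $r_i=H(y-\va_i^\top\vu)$\\
 & anchors & $2$ & $r_{I+1}=4y$, \ $r_{I+2}=-y$\\
negative & ballast & $m+1$ & $0$\\
 & switches & $s$ & $t_k=\tau(\vb_k^\top\vu+c_ky)$\\
 & fillers & the rest & $-2\tau y$\\
\bottomrule
\end{tabular}
\end{center}
With $\bar N=N_+N_-$, set $\tau=\delta/(200\bar N^2)$ and $H=320N_-\sum_i\|\va_i\|_1/(\tau\delta^3)$. By \eqref{eq:gauge}, $H\ge4$. Choose $\epsilon$ so that $\zeta=\tau\delta/10$ in Lemma~\ref{lem:weights}. All these numbers have polynomial bit length. Let $\vw$ be nearly $\epsilon$-critical, and put $\theta_{ij}=p_{ij}-q_{ij}$. Then $|\theta_{ij}|\le1$ and $\sum_j\theta_{ij}=n-m$.

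\paragraph{Step 1: $\vw$ is bounded.} We have $|z\psi'(z)-[z]_+|\le1$ for all $z$, and $|t_j|\le2\tau\|\vw\|$. Taking the inner product of the vector in \eqref{eq:balance} with $\vw$ gives
\[
\zeta\|\vw\|\ge\sum_i[-r_i]_+-\bar N(1+2\tau\|\vw\|).
\]
By \eqref{eq:gauge}, $\sum_i[-r_i]_+\ge|y|+[\|\vu\|-y]_+\ge\|\vw\|/2$. Hence $\|\vw\|\le4\bar N$ and $|t_j|\le8\bar N\tau$.

\paragraph{Step 2: separating positives from negatives.} Let $\omega_i=\psi'(-r_i)$ and $\Omega=\sum_i\omega_i$. Since $\log\psi'$ is $1$-Lipschitz, $\psi'(t_j-r_i)/\omega_i$ differs from $1$ by at most $16\bar N\tau\le0.1\delta/N_-$. Define
\[
A_i=\sum_j\theta_{ij}\psi'(t_j-r_i),\qquad
\vartheta_j=\frac1\Omega\sum_i\theta_{ij}\psi'(t_j-r_i),\qquad
\theta_j=\frac1\Omega\sum_i\theta_{ij}\omega_i.
\]
Then
\begin{equation}\label{eq:sep}
\Big\|\Omega\sum_j\vartheta_j\vx_j^--\sum_iA_i\vx_i^+\Big\|\le\zeta,\qquad
0.9\le\frac{A_i}{(n-m)\omega_i}\le1.1,\qquad|\vartheta_j-\theta_j|\le\frac{0.1\delta}{N_-}.
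\end{equation}

\paragraph{Step 3: feasibility.} The $y$-coordinate of the first bound in \eqref{eq:sep} gives
\[
4A_{I+1}+H\sum_{i\le I}A_i\le A_{I+2}+2\bar N\tau+\zeta\le1.2(n-m).
\]
So for every $i\le I+1$ we have $\omega_i\le1/3$, that is, $r_i\ge\log2$. It follows that $y>1/6$ and that $\vv=\vu/y$ lies in $P$. In particular $|L_k(\vv)|\le1$. Also $\Omega\ge\psi'(y)\ge1/2$.

\paragraph{Step 4: the switch weights.} The switches have scores $\tau yL_k(\vv)\ge-\tau y$. By the choice of $N_-$, we have $t_{[m+1]}=0$ and $t_{[n]}=-2\tau y$. Since $\tau y\delta>\zeta$, \eqref{eq:ranks} shows that $p_{ik}=1$ for every switch $k$. It also shows that $q_{ik}=0$ if $L_k(\vv)<-\delta$, and $q_{ik}=1$ if $L_k(\vv)>\delta$. So the weights $\theta_k$ of the switches lie in $[0,1]$ and satisfy Definition~\ref{def:sol}(ii).

\paragraph{Step 5: the multipliers.} Let $\lambda_i=HA_i/(\tau\Omega)\ge0$ for $i\le I$. The $\vu$-coordinates in \eqref{eq:sep} give
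\[
\Big\|\sum_k\theta_k\vb_k+\sum_i\lambda_i\va_i\Big\|\le2\zeta/\tau+0.1\delta=0.3\delta .
\]
If $\va_i^\top\vv<1-\delta$, then $\omega_i\le e^{-H\delta/6}\le72/(H\delta)^2$, and so $\lambda_i\le160N_-/(\tau\delta^2H)$. Setting all such $\lambda_i$ to zero changes the sum by at most $\delta/2$. Conditions (i) and (iii) now hold, so $\vv$ is a $\delta$-solution. \qed

\section{Proof of Theorem~\ref{thm:sorr}}\label{app:sorr}
As in Appendix~\ref{app:pauc}, it suffices to produce a $\delta$-solution of \eqref{eq:poly}.

\paragraph{Construction.} Let $\vw=(x,y,\vu)\in\R\times\R\times\R^D$. For a sample size $N$ chosen below, let
\[
\kappa=\frac{\delta}{128N},\qquad C=4(D+1)\Big(\frac{2N}\kappa\Big)^D,\qquad
z_j=y+\sum_{l=1}^D\Big(\frac{\kappa j}N\Big)^lu_l\quad(1\le j\le N).
\]
The coefficient vector of $\vu$ in $z_j$ has norm at most $2\kappa$. Let $\mathcal H$ be a shortest list of consecutive integer powers of $6/5$ that starts below $1/(C(1+\max_i\|\va_i\|_1))$ and ends above $16/\delta$. The examples are as follows.
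\begin{center}
\begin{tabular}{llll}
\toprule
Type & Name & Number & Score\\
\midrule
light & ballast & $m+1$ & $\tau x-2\tau^2y$\\
 & switches & $s$ & $\tau x-2\tau^2y+\tau^2(\vb_k^\top\vu+c_ky)$\\
heavy & anchors & $1$ or $2$ & $-x$\\
 & walls & $I|\mathcal H|$ & $-4x+h(\va_i^\top\vu-y)$, \ $i\le I$, $h\in\mathcal H$\\
 & bulk & $2J$ & $-4x+z_j$ and $-4x-z_j$, \ $j\le J$\\
\bottomrule
\end{tabular}
\end{center}
Let $S$ be one more than the total number of switches, anchors and walls, so that $N=m+S+2J$. The number of anchors is chosen to make $J$ an integer. The number $S$ is at most $\log N$ times a polynomial in the input length. Since $\alpha>0$, $\beta>2\alpha$ and $\alpha<1/3$, we can choose $N$ of polynomial size such that $m$ and $n$ are integers and
\begin{equation}\label{eq:counts}
m\ge S,\qquad n\ge2m+S+1,\qquad J\ge m+D+1.
\end{equation}

The parameter $\tau\le1/4$ is chosen last. We put $\Lambda=\log(1/\tau)$ and choose $\epsilon$ so that $\zeta=\tau^4$. The quantities $N$, $C$, $\Gamma$ and $1/\delta$ do not depend on $\tau$ and are at most $2^{\mathrm{poly}}$. Below we assume that $\tau$ is small. Each use of this assumption only needs a fixed positive power of $\tau$ to be smaller than the reciprocal of a fixed polynomial in these quantities. So some $\tau=2^{-\mathrm{poly}}$ suffices.

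Let $\vw$ be nearly $\epsilon$-critical, with weights $\vp,\vq$ from Lemma~\ref{lem:weights}. Put $\theta_j=p_j-q_j$ and $\mu_j=\theta_j\psi'(t_j)$. Then
\begin{equation}\label{eq:force}
\Big\|\sum_j\mu_j\vx_j^-\Big\|\le\zeta.
\end{equation}

\paragraph{Step 1: $t_{[m+1]}\ge0$.} This is clear if more than $m$ bulk scores are non-negative. Otherwise, by \eqref{eq:counts}, at least $D+1$ indices $j\le J$ have $|z_j|<4x$. The $z_j$ are values of the polynomial with coefficients $(y,\vu)$ at nodes in $[0,1]$ that are at least $\kappa/N$ apart. Lagrange interpolation gives
\begin{equation}\label{eq:cone}
x>0,\qquad\|(y,\vu)\|\le Cx.
\end{equation}
Every light score is then at least $\tau x(1-3C\tau)>0$, and there are more than $m$ light examples.

\paragraph{Step 2: all $\theta_j$ are non-negative.} Let $X_j\in[-4,\tau]$ be the coefficient of $x$ in $t_j$. It equals $-4$ for all but at most $m+S$ examples. By \eqref{eq:counts},
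\[
\sum_j\theta_jX_j\le-4(n-m-S)+N\tau+4m\le-3.
\]
Suppose that $t_{[m+1]}-t_{[n]}\le2\zeta$. By \eqref{eq:ranks}, every $j$ with $\theta_j\ne0$ has $|t_j-t_{[m+1]}|\le3\zeta$. Since $\psi'(t_{[m+1]})\ge1/2$, we get $\sum_j\mu_jX_j\le-3/2+3N\zeta$, contradicting \eqref{eq:force}. So $t_{[m+1]}-t_{[n]}>2\zeta$. By \eqref{eq:ranks}, $q_j>0$ now implies $p_j=1$. Hence $\theta_j\in[0,1]$ and $\mu_j\ge0$ for all $j$.

\paragraph{Step 3: a forbidden interval.} Let $M=\sum_{\rm light}\mu_j\le N$. The $x$-coordinate of \eqref{eq:force} gives
\begin{equation}\label{eq:heavy}
\sum_{\rm heavy}\mu_j\le\tau M+\zeta\le2N\tau.
\end{equation}
We have $\sum_{\rm heavy}\theta_j\ge(n-m)-(m+S)\ge1$, and $\theta_j>0$ implies $t_j\ge t_{[n]}-\zeta$. So $\psi'(t_{[n]}-\zeta)\le2N\tau$, which gives $t_{[n]}+\zeta<-0.9\Lambda$.

A heavy example with $t_j\ge-0.9\Lambda$ therefore has $p_j=1$. By \eqref{eq:heavy}, it also has $1-q_j\le4N\tau^{0.1}<1/N$. Since $\sum_jq_j=m$, it follows that
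\begin{equation}\label{eq:few}
\text{at most $m$ heavy scores are at least }-0.9\Lambda.
\end{equation}
So the second case of Step~1 applies, and \eqref{eq:cone} holds. Moreover, each of these examples has $q_j>0$, and hence $t_j\ge t_{[m+1]}-\zeta\ge-\zeta$. Thus no heavy score lies in $[-0.9\Lambda,-\zeta)$.

\paragraph{Step 4: the size of $x$.} From $0.9\Lambda<|t_{[n]}|\le\Gamma(1+C)x$ we get $x>\zeta$. Applying Step~3 to an anchor gives $x>0.9\Lambda$.

Light examples have positive scores, so they have $p_j=1$ and $\psi'(t_j)\ge1/2$. There are more than $m$ of them, so $M\ge1/2$. Now take the inner product of the vector in \eqref{eq:force} with $\vw$. A heavy example with $t_j<-1.05\Lambda$ has $\mu_j|t_j|\le1.05\Lambda\tau^{1.05}$, and the other heavy examples are controlled by \eqref{eq:heavy}. We obtain
\[
\tau Mx(1-3C\tau)-\zeta(1+C)x\le\sum_{\rm heavy}\mu_j(-t_j)\le1.05\Lambda\big(\tau M+\zeta+N\tau^{1.05}\big).
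\]
Hence $x\le1.1\Lambda$. Together with Step~3, this shows that
\begin{equation}\label{eq:band}
\text{no heavy score lies in }[-0.8x,-0.1x].
\end{equation}

\paragraph{Step 5: approximate feasibility.} Suppose that $g=\va_i^\top\vu-y>\delta x/4$ for some $i$. By \eqref{eq:cone} and the choice of $\mathcal H$, we have $hg\le x$ for the smallest $h\in\mathcal H$, and $hg>4x$ for the largest. The first $h$ with $hg\ge3.2x$ then has $hg<3.84x$, and its wall contradicts \eqref{eq:band}. So, using \eqref{eq:gauge},
\begin{equation}\label{eq:feas}
\|\vu\|\le\max_i\va_i^\top\vu\le y+\delta x/4.
\end{equation}
In particular $y\ge-x/4$. Some $j$ has $|z_j|<4x$, so $y\le4x+2\kappa(y+x/4)$. Therefore $|y|\le5x$ and $\|\vu\|\le5x$, and $|z_j-y|\le10\kappa x\le0.1x$ for all $j$.

Call a wall or bulk example \emph{active} if its score exceeds $-3x$. An inactive one has $\mu_j\le e^{-3x}\le\tau^{2.7}$. The coefficient of $y$ is at most $-\tau^2$ in light scores, non-positive for anchors and walls, and $\pm1$ for the bulk. So the $y$-coordinate of \eqref{eq:force} gives $\sum_{\rm bulk}\mu_j\ge\tau^2M-\zeta\ge\tau^2/4$. Hence some bulk example is active, that is, $|z_j|>x$ for some $j$. Since $y\ge-x/4$, this forces $y>0.9x$. By \eqref{eq:feas}, the point $\vv=\vu/y$ satisfies $\va_i^\top\vv\le1+\delta$ for all $i$.

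\paragraph{Step 6: the switch weights.} All $z_j$ are positive, so the bulk scores $-4x-z_j$ are negative. The bulk scores $-4x+z_j$ are within $0.2x$ of each other. By \eqref{eq:few} one of them is below $-0.8x$, so they are all negative too. Thus only switches and walls can score above the ballast, and there are at most $m$ of them. Hence $t_{[m+1]}$ is the ballast score.

The $k$th switch has $p_k=1$, and its score is $t_{[m+1]}+\tau^2yL_k(\vv)$. Since $\tau^2y\delta>\zeta$, \eqref{eq:ranks} shows that $\theta_k=1-q_k$ satisfies Definition~\ref{def:sol}(ii).

\paragraph{Step 7: the multipliers.} Take the inner product of the vector in \eqref{eq:force} with $(0,y,\vu)$. An anchor contributes $0$, and a light example contributes at least $-15\tau^2x$. A wall or bulk example contributes $\mu_j(t_j+4x)$. This is at least $\mu_jx$ if the example is active. It is always at least $-e^{-4x}\ge-\tau^3$, because $\mu_j\le e^{t_j}$. Therefore
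\[
x\sum_{\rm active}\mu_j\le15N\tau^2x+N\tau^3+10\zeta x,\qquad\text{and so}\qquad\sum_{\rm bulk}\mu_j\le16N\tau^2.
\]

Let $\lambda_i$ be the sum of $2\tau^{-2}h\mu_j$ over the active walls $j$ of constraint $i$, where $h$ is the scale of the wall. An active wall has $\va_i^\top\vu>y$, so Definition~\ref{def:sol}(i) holds.

Finally, multiply the $\vu$-coordinates in \eqref{eq:force} by $2\tau^{-2}$. The active walls contribute $\sum_i\lambda_i\va_i$. The $k$th switch contributes $2\psi'(t_k)\theta_k\vb_k$, where $|2\psi'(t_k)-1|\le|t_k|/2\le\tau\Lambda$. In norm, the bulk contributes at most $64N\kappa=\delta/2$, and the inactive walls contribute at most $2N\Gamma\tau^{0.7}$. Hence
\[
\Big\|\sum_k\theta_k\vb_k+\sum_i\lambda_i\va_i\Big\|\le\frac\delta2+s\tau\Lambda+2N\Gamma\tau^{0.7}+2\tau^2\le\delta,
\]
and $\vv$ is a $\delta$-solution. \qed

\end{document}
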